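# Exploration for Free, Revisited: A Short Proof of the Regret Bound for FreeExp

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. [2023] introduced `FreeExp`, a cooperative algorithm for multi-agent bandits with heterogeneous rewards. Their main theorem says that it pays constant regret on arms that are optimal for some agent, and logarithmic regret of the optimal order on the rest. We give a short, self-contained proof based on one Gaussian tail inequality, one conditioning step, and the sum $\sum_{n\le N}n^{-1/2}\le 2\sqrt N$. The proof also halves the asymptotic constant and lowers the dependence on the numbers of agents and arms. The published additive term omits the noise variance $\sigma^2$, and we show that no algorithm can achieve it for all $\sigma^2$. Our bound holds for every $\sigma^2$. With $M$ agents, it implies the published inequality verbatim whenever $\sigma^2\le 7M/4$, in particular whenever $\sigma^2\le1$.

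## 1 INTRODUCTION

In a stochastic multi-armed bandit, a learner chooses repeatedly among $K$ arms with unknown means. Her regret is the reward lost by not always choosing the best arm. In the cooperative version, $M$ agents use the same arms and pool their observations.

Wang et al. [2023] studied a heterogeneous model, `MA2B-HR`, in which each agent adds her own known offsets to the common unknown means. An arm that is costly for one agent may then be optimal for another, who samples it at no cost. Their algorithm `FreeExp` leaves each such arm to the agents who appear to prefer it.

Write $f(t):=\log t+4\log\log t$; the other notation is defined in Section 2. Their main result (Theorem 4.3) is the bound

$$
\mathbb E[\mathrm R_T]\le 7bM^2K^2(4K+\delta^{-2})+\sum_{k:\bar\Delta(k)>0}\frac{4(\bar\Delta(k)-2\delta)\,f(T)}{\mathrm{kl}(\bar\omega(k)+\delta,\ \bar\omega(k)+\bar\Delta(k)-\delta)} \tag{1}
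$$

for $0<\delta<\frac14\min_{i,\,k_1\ne k_2}|\omega^{(i)}(k_1)-\omega^{(i)}(k_2)|$, together with its asymptotic form. This paper gives a simpler proof for the same algorithm.

### 1.1 CONTRIBUTIONS

**A short regret analysis:** The complete proof is in Appendix A.1. It consists of three brief lemmas and a summation, and it imports no result from the bandit literature.

**A sharper bound:** Theorem 4.2 has additive term $4bMK^2(1+\sigma^2\delta^{-2})$. Its asymptotic constant is $2$, compared with $4$ in (1).

**The role of the variance:** Inequality (1) needs a normalization of the noise that its statement leaves out. Proposition 4.1 shows that the additive term must grow at least linearly in $\sigma^2$.

### 1.2 TECHNICAL COMPARISON TO THE PRIOR WORK

The only earlier proof of (1) that we know is the original one, which we describe from the sketch in Section 4 of Wang et al. [2023]. It treats free arms and other arms separately. For free arms, it bounds the number of slots in which an empirical optimal arm is wrong. For the other arms, it counts pulls by agent (their Lemma C.7), orders the agents by their gaps, and combines the counts by an Abel transformation (their Lemma C.8).

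The closest earlier analysis of empirical optimal arms is that of Proutiere and Wang [2019], which follows Combes et al. [2015]. It uses three families of exceptional slots, a concentration lemma at stopping times, and the self-normalized inequality of Garivier and Cappé [2011]. Our Lemma A.3 adapts the deterministic part of that argument. Table 1 shows what replaces the rest.

Table 1: The three tasks in the analysis.

| Task | Earlier tool | This paper |
|---|---|---|
| Count inaccurate estimates | Supermartingales, optional stopping, and concentration of the number of pulls [Proutiere and Wang, 2019] | One conditioning step |
| Count indices that are too low | Self-normalized inequality [Garivier and Cappé, 2011] | A union bound |
| Add up agent-dependent gaps | Counts by agent, sorting, and an Abel transformation [Wang et al., 2023] | One sum over the pulls of each arm |

The individual devices are known. Allowing the index a slack $\delta$, so that a union bound suffices, appears in Lattimore and Szepesvári [2020, Chapter 8]. Counting pulls by sample size is standard; see, e.g., Honda [2019]. Comparing the probability of an event with that of a pull is familiar from Thompson sampling [Agrawal and Goyal, 2013]. Charging a pull by its confidence radius is common in combinatorial bandits [e.g., Wang and Chen, 2017].

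These devices suffice here because estimation errors and confidence radii are the same for all agents. All counting can therefore be done arm by arm, regardless of who pulls.

## 2 MODEL AND NOTATIONS

### 2.1 THE MA2B-HR MODEL

The agents are $\mathcal M=\{1,\dots,M\}$ and the arms are $\mathcal K=\{1,\dots,K\}$. We take $K\ge2$, since otherwise there is no regret. Arm $k$ has an unknown mean $\mu(k)\in(0,b)$, and agent $i$ knows her offsets $\nu^{(i)}(k)$.

Each pull of arm $k$ by agent $i$ gives an independent Gaussian reward with mean $\omega^{(i)}(k):=\mu(k)+\nu^{(i)}(k)$ and variance $\sigma^2:=\sigma_1^2+\sigma_2^2$, the sum of the arm- and agent-specific variances. The agent subtracts her offset and broadcasts the result. Thus every pull of $k$ gives all agents one new $\mathcal N(\mu(k),\sigma^2)$ sample.

Agent $i$ pulls only from her local arm set

$$\mathcal K^{(i)}:=\{k\in\mathcal K:\nu^{(i)}(k)+b>\max\nolimits_\ell\nu^{(i)}(\ell)\}.$$

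This set contains the maximizer $k_*^{(i)}$ of $\omega^{(i)}$, which is assumed unique. Her gaps are $\Delta^{(i)}(k):=\omega^{(i)}(k_*^{(i)})-\omega^{(i)}(k)$. Two local arms differ by less than $b$ in both $\mu$ and $\nu^{(i)}$, so

$$\Delta^{(i)}(k)<2b\qquad\text{for all }k\in\mathcal K^{(i)}. \tag{2}$$

### 2.2 PERFORMANCE METRICS

In each time slot $t$, every agent $i$ pulls one arm $J_t^{(i)}$. We call $\Delta^{(i)}(J_t^{(i)})$ the *cost* of this pull. The aggregate regret $\mathrm R_T$ is the total cost of all pulls in slots $1,\dots,T$.

### 2.3 NOTATIONS RELATED TO FREE EXPLORATION

**Definition 2.1 (Free arms and suboptimality gaps).** The set of free arms is $\mathcal K^{\mathrm{fr}}:=\{k_*^{(i)}:i\in\mathcal M\}$. The suboptimality gap of arm $k$ is $\bar\Delta(k):=\min_i\Delta^{(i)}(k)$, which vanishes exactly when $k$ is free. We write $\bar\omega(k)$ for $\omega^{(i)}(k)$ at a minimizing agent $i$.

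Throughout, $\mathrm{kl}(x,y)=(x-y)^2/(2\sigma^2)$ is the Gaussian KL-divergence.

## 3 THE FREEEXP ALGORITHM

**Estimates and indices:** Let $n_t(k)$ be the number of pulls of arm $k$ by all agents before slot $t$. Let $\hat\mu_t(k)$ be the average of these samples, or $0$ if there are none. Put $\hat\omega_t^{(i)}(k):=\hat\mu_t(k)+\nu^{(i)}(k)$. The KL-UCB index is

$$
d_t^{(i)}(k):=\sup\{q:n_t(k)\,\mathrm{kl}(\hat\omega_t^{(i)}(k),q)\le f(t)\}=\hat\omega_t^{(i)}(k)+r_t(k),
$$

where $r_t(k):=\sqrt{2\sigma^2f(t)/n_t(k)}$, and $r_t(k)=\infty$ if $n_t(k)=0$.

**Arm pulling policy:** Algorithm 1 restates the policy of Wang et al. [2023].

> **Algorithm 1** `FreeExp` (agent $i$, slot $t$)
>
> 1. Announce an empirical optimal arm $I_t^{(i)}\in\arg\max_{k\in\mathcal K^{(i)}}\hat\omega_t^{(i)}(k)$.
> 2. Set $\mathcal D_t^{(i)}:=\{k\in\mathcal K^{(i)}:d_t^{(i)}(k)>\hat\omega_t^{(i)}(I_t^{(i)})\}\setminus\{I_t^{(j)}:j\in\mathcal M\}$.
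> 3. If $\mathcal D_t^{(i)}$ is empty, pull $I_t^{(i)}$. Otherwise toss a fair coin to choose between $I_t^{(i)}$ and a uniformly random arm of $\mathcal D_t^{(i)}$.
> 4. Broadcast the sample.

**Remark 3.1 (Conventions).** The function $f$ is positive only from $t=3$ on. We therefore take $T\ge3$ and allow arbitrary local arms in the first two slots.

Since Gaussian means can have either sign, we let $q$ range over $\mathbb R$, whereas Wang et al. write $q\ge0$. The proof also covers that version when every $\omega^{(i)}(k_*^{(i)})\ge\delta$, because the two indices used in Lemma A.3 are then positive. An agent can always arrange this by adding a constant to her offsets.

## 4 THEORETICAL RESULTS

We state the results here and prove them in Appendix A. The first explains why the variance must enter the additive term.

**Proposition 4.1 (Lower bound in terms of the variance).** *Let $M=3$, $K=2$, $b=1$ and $\sigma^2=T/3$. For every algorithm there is an instance in which both arms are free, $\delta=1/13$ is admissible in (1), and $\mathbb E[\mathrm R_T]\ge\sigma^2/4$.*

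On these instances the right side of (1) equals $44604$ for all $T$ and $\sigma$. Hence (1) cannot hold for unrestricted variance.

**Theorem 4.2 (Regret upper bound for `FreeExp`).** *Let $\sigma>0$, $T\ge3$ and $0<\delta<\frac12\min_{i,\,k\ne k_*^{(i)}}\Delta^{(i)}(k)$. Then `FreeExp` satisfies*

$$
\mathbb E[\mathrm R_T]\le 4bMK^2\Big(1+\frac{\sigma^2}{\delta^2}\Big)+\sum_{k:\bar\Delta(k)>0}\frac{2(\bar\Delta(k)-\delta)\,f(T)}{\mathrm{kl}(\bar\omega(k)+\delta,\ \bar\omega(k)+\bar\Delta(k)-\delta)}. \tag{3}
$$

**Corollary 4.3 (The theorem of Wang et al.).** *Inequality (1) holds for all $T\ge3$ whenever $\sigma^2\le7M/4$. For larger variances it holds with $\delta^{-2}$ multiplied by $4\sigma^2/(7M)$. For every variance,*

$$
\limsup_{T\to\infty}\frac{\mathbb E[\mathrm R_T]}{\log T}\le2\sum_{k\notin\mathcal K^{\mathrm{fr}}}\frac{\bar\Delta(k)}{\mathrm{kl}(\bar\omega(k),\ \bar\omega(k)+\bar\Delta(k))}. \tag{4}
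$$

**Proof sketch.** Call an arm a candidate if some agent might pull it in the current slot. A candidate is pulled with probability at least $1/(2(K-1))$, and each pull advances its sample size. So candidates are poorly estimated in only a bounded expected number of slots. Outside these slots and a few others, the announced arms are exactly the free arms, and a pull of $k$ costs at most $2\delta+r_t(k)$, whoever makes it. Summing over the successive pulls of each non-free arm gives (3).

**Remark 4.4 (Finite regret on free arms).** The proof charges all regret on free arms to the first term of (3). In particular, the expected regret is bounded uniformly in $T$ when every arm is free.

**Remark 4.5 (Range of variances).** For every $M$, the condition $\sigma^2\le7M/4$ includes the value $\sigma^2=1$ used in the experiments of Wang et al. [2023].

## 5 CONCLUSION

The regret bound for `FreeExp` follows from counting the samples of each arm, without tracking which agents collected them. This gives a short proof, smaller constants, and an additive term with the necessary linear dependence on the variance. We have not tried to optimize the factor $2$ in (4) or the factor $K^2$ in (3).

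## A PROOFS

### A.1 PROOF OF THEOREM 4.2

Put $v:=\sigma^2/\delta^2$. Number the pulls of each arm $k$ by slot, and within a slot by agent. We may draw the samples of arm $k$ in advance as an i.i.d. sequence whose $n$-th term is revealed by the $n$-th pull.

Let $\xi_n(k)$ be the average of the first $n$ terms minus $\mu(k)$, so $\xi_n(k)\sim\mathcal N(0,\sigma^2/n)$. Set $\xi_0(k):=-\mu(k)$. Every agent $i$ then has the same estimation error,

$$\hat\omega_t^{(i)}(k)-\omega^{(i)}(k)=\xi_{n_t(k)}(k)=:\varepsilon_t(k).$$

Call arm $k$ a *candidate* in slot $t$ if $k\in\{I_t^{(i)}\}\cup\mathcal D_t^{(i)}$ for some agent $i$. Call a slot $t\ge3$ *good* if

- **(G1)** $|\varepsilon_t(k)|<\delta$ for every candidate $k$, and
- **(G2)** $|\varepsilon_t(k)|<\delta+r_t(k)$ for every arm $k$.

All other slots, including the first two, are *bad*. Let $B$ be the number of bad slots.

**Lemma A.1 (Gaussian tails).** *For every arm $k$ and every $x\ge0$,*

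$$\sum_{n\ge1}\mathbb P\Big(|\xi_n(k)|\ge\delta+\sqrt{2\sigma^2x/n}\Big)\le ve^{-x}.$$

*Proof.* Let $Z$ be standard normal with density $\varphi$. For $z,c\ge0$ we have $\varphi(z+c)\le e^{-c^2/2}\varphi(z)$. Hence the $n$-th term is

$$\mathbb P\big(|Z|\ge\sqrt{n/v}+\sqrt{2x}\big)\le e^{-x}\,\mathbb P(vZ^2\ge n).$$

Finally, $\sum_{n\ge1}\mathbb P(vZ^2\ge n)\le\mathbb E[vZ^2]=v$. ∎

**Lemma A.2 (Bad slots are few).** $\mathbb E[B]\le2+2K(K-1)(1+v)+Kv$.

*Proof.* Fix an arm $k$. For $t\ge3$, let $E_t$ be the event that $k$ violates (G1) in slot $t$. This event is determined before the random choices in Step 3. On $E_t$, arm $k$ is a candidate, so it is pulled with conditional probability at least $1/(2(K-1))$. Thus

$$\mathbb P(E_t)\le2(K-1)\,\mathbb P\big(|\xi_{n_t(k)}(k)|\ge\delta\text{ and }k\text{ is pulled in slot }t\big).$$

The slots in which $k$ is pulled have distinct values of $n_t(k)$. Summing over $t$ and using Lemma A.1 with $x=0$ therefore gives

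$$\sum_{t\ge3}\mathbb P(E_t)\le2(K-1)\sum_{n\ge0}\mathbb P(|\xi_n(k)|\ge\delta)\le2(K-1)(1+v).$$

Arm $k$ can violate (G2) only if $n_t(k)\ge1$. By a union bound over the value of $n_t(k)$ and Lemma A.1 with $x=f(t)$, it does so in slot $t$ with probability at most $v/(t\log^4t)$. These probabilities sum to at most $v$, because comparison with an integral gives

$$\sum_{t\ge3}\frac1{t\log^4t}\le\frac1{3\log^43}+\frac1{3\log^33}<1.$$

Sum both bounds over the $K$ arms and add the first two slots. ∎

**Lemma A.3 (Pulls in good slots).** *If agent $i$ pulls $k\ne k_*^{(i)}$ in a good slot $t$, then $k$ is not free and $\Delta^{(i)}(k)<2\delta+r_t(k)$.*

*Proof.* We first show that every agent announces her optimal arm. Fix an agent, drop her superscript, and suppose $I_t\ne k_*$. By (G1), the choice of $\delta$, and (G2), in that order,

$$\hat\omega_t(I_t)<\omega(I_t)+\delta<\omega(k_*)-\delta<d_t(k_*).$$

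By Step 2, either $k_*\in\mathcal D_t$ or another agent announced $k_*$. In both cases $k_*$ is a candidate. Then (G1) gives $\hat\omega_t(k_*)>\omega(k_*)-\delta>\hat\omega_t(I_t)$, contradicting Step 1.

The announced arms are therefore exactly the free arms. If agent $i$ pulls $k\ne k_*^{(i)}=I_t^{(i)}$, then $k\in\mathcal D_t^{(i)}$, so $k$ is not free. Both $k$ and $k_*^{(i)}$ are candidates, so (G1) and Step 2 give

$$\omega^{(i)}(k_*^{(i)})-\delta<\hat\omega_t^{(i)}(k_*^{(i)})<d_t^{(i)}(k)<\omega^{(i)}(k)+\delta+r_t(k).$$

This is the claimed inequality. ∎

*Proof of Theorem 4.2.* Set aside all pulls in bad slots and the first $M$ pulls of each arm. There are at most $M(B+K)$ such pulls. By (2), Lemma A.2 and $K\ge2$, their expected cost is at most

$$2bM\big(2+(2K^2-K)(1+v)\big)\le4bMK^2(1+v).$$

This is the first term of (3).

By Lemma A.3, every remaining pull of positive cost is a pull of a non-free arm. Fix such an arm $k$ and put

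$$g:=\bar\Delta(k)-2\delta>0,\qquad N:=\frac{2\sigma^2f(T)}{g^2}=\frac{f(T)}{\mathrm{kl}(\bar\omega(k)+\delta,\ \bar\omega(k)+\bar\Delta(k)-\delta)}.$$

Suppose the $(M+n)$-th pull of $k$, with $n\ge1$, has positive cost and is made by agent $i$ in a good slot $t\le T$. A slot contains only $M$ pulls, so $n_t(k)\ge n$. Since $f(t)\le f(T)$, Lemma A.3 gives

$$2\delta+g=\bar\Delta(k)\le\Delta^{(i)}(k)<2\delta+g\sqrt{N/n}.$$

This bounds the cost of the pull, and it also forces $n<N$. The remaining pulls of $k$ thus cost at most

$$\sum_{1\le n<N}\Big(2\delta+g\sqrt{N/n}\Big)\le2\delta N+2gN=2(\bar\Delta(k)-\delta)N.$$

Summing over the non-free arms gives the second term of (3). ∎

### A.2 PROOF OF COROLLARY 4.3

Any $\delta$ admissible in (1) is admissible in Theorem 4.2 and satisfies $4\delta<\bar\Delta(k)$ for every non-free $k$. Hence $2(\bar\Delta(k)-\delta)\le3(\bar\Delta(k)-2\delta)$, and the sum in (3) is at most the sum in (1). Moreover,

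$$4bMK^2(1+\sigma^2\delta^{-2})\le7bM^2K^2\Big(4K+\frac{4\sigma^2}{7M}\,\delta^{-2}\Big).$$

This proves both finite-time claims. For (4), divide (3) by $\log T$, let $T\to\infty$, and then let $\delta\to0$. ∎

### A.3 PROOF OF PROPOSITION 4.1

Take offsets $\nu^{(1)}=(1,0)$, $\nu^{(2)}=(0,1)$ and $\nu^{(3)}=(0,0)$. Consider the two instances $\mu=(2/3,1/3)$ and $\mu'=(1/3,2/3)$. In both, agent 1 prefers arm 1 and agent 2 prefers arm 2, so both arms are free. Each agent's two means differ by at least $1/3$, so $\delta=1/13$ is admissible.

Let $\mathbb P$ and $\mathbb P'$ be the laws of the first $T$ slots in the two instances. By the chain rule, each of the $3T$ samples contributes $(1/3)^2/(2\sigma^2)$ to their KL-divergence, for a total of $T/(6\sigma^2)=1/2$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, bounds their total variation distance by $1/2$. Hence, for every $t\le T$,

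$$\mathbb P(J_t^{(3)}=2)+\mathbb P'(J_t^{(3)}=1)\ge\tfrac12 .$$

Each of these two pulls costs $1/3$ in its instance. The two expected regrets therefore sum to at least $T/6$, and one of them is at least $T/12=\sigma^2/4$. ∎
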